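# THE SHARP CONVERGENCE THRESHOLD OF THE GENERAL MODULUS-BASED JACOBI METHOD FOR LARGE MATRICES WITH RANDOM SIGNS

Claude

*Autonomous unpublished manuscript*

**Abstract** The convergence condition of Liu, Wu and Li [J. Appl. Anal. Comput. 15 (2025) 951–957] for the general modulus-based matrix splitting (GMMS) method involves only the moduli of the matrix entries, so it must cover the worst signs. We find the exact condition for typical signs when the Jacobi splitting is used. The off-diagonal entries have independent random signs and prescribed moduli of size $O(n^{-1/2})$ relative to the diagonal. The vector $q$ has independent symmetric entries with bounded densities and fourth moments after scaling, and $\Omega_2\le D_A\Omega_1$ is comparable to $D_A\Omega_1$. Let $\tau^2=\frac12\rho(\Omega_2^{-2}(N_{\Omega_1}\circ N_{\Omega_1}))$. If $\tau\le1-\varepsilon$, then with probability tending to one the linear complementarity problem has exactly one solution, and the method converges to it linearly from a prescribed bounded initial vector. If $\tau\ge1+\varepsilon$, then with probability tending to one every solution is unstable. The convergence range contains matrices that miss the $H$-matrix condition by a factor of order $\sqrt n$ and are not positive definite.

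**Keywords** Linear complementarity problems, GMMS method, random signs, sharp threshold.

**MSC(2010)** 65F10, 90C33, 60B20.

## 1. Introduction

Given $A=(a_{ij})\in\mathbb R^{n\times n}$ and $q\in\mathbb R^n$, the linear complementarity problem LCP$(q,A)$ asks for $z\in\mathbb R^n$ with

$$w:=Az+q\ge0,\quad z\ge0,\quad z^Tw=0. \tag{1.1}$$

Let $\Omega_1,\Omega_2$ be positive diagonal matrices. The substitution $z=\Omega_1(|x|+x)$, $w=\Omega_2(|x|-x)$ identifies the solutions of (1.1) with the fixed points of the following iteration, Li's extension of the method of Bai [2].

**Method 1.1.** [13] Choose a splitting $A\Omega_1=M_{\Omega_1}-N_{\Omega_1}$ and a vector $x^{(0)}$. For $k=0,1,\dots$, put $z^{(k)}=\Omega_1(|x^{(k)}|+x^{(k)})$ and solve

$$(\Omega_2+M_{\Omega_1})x^{(k+1)}=N_{\Omega_1}x^{(k)}+(\Omega_2-A\Omega_1)|x^{(k)}|-q. \tag{1.2}$$

The *Jacobi splitting* is $M_{\Omega_1}=D_A\Omega_1$, where $D_A$ is the diagonal part of $A$.

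We use the following notation. The comparison matrix $\langle A\rangle$ has diagonal entries $|a_{ii}|$ and off-diagonal entries $-|a_{ij}|$. An $H_+$-matrix has a positive diagonal, and its comparison matrix is a nonsingular $M$-matrix. A splitting $M-N$ is an $H$-splitting if $\langle M\rangle-|N|$ is a nonsingular $M$-matrix. We write $\rho$ for the spectral radius, $\circ$ for the entrywise product, $\|\cdot\|$ for the Euclidean or spectral norm, $y_+$ for the positive part, $e_i$ for the unit vectors and $e=(1,\dots,1)^T$. "With high probability" (w.h.p.) means with probability $1-o(1)$ as $n\to\infty$.

Two known results will be needed. The second is a special case of the sharp matrix concentration theorem in [6], which builds on [3].

**Lemma 1.1.** [5] *Let $f$ be a real function of independent uniform signs, let $f^a$ be its value after sign $a$ is reversed, and put $\Gamma(f)^2=\sum_a(f-f^a)_+^2$. Then $\operatorname{Var}f\le\mathbb E\Gamma(f)^2$, and $\|(f-\mathbb Ef)_+\|_{L^p}\le2\sqrt p\,\|\Gamma(f)\|_{L^p}$ for $p\ge2$.*

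**Lemma 1.2.** [6] *Let $H=H_0+\sum_a\xi_aH_a$, with independent uniform signs $\xi_a$ and Hermitian matrices of order $d$. Suppose that the $H_a$ in the sum have disjoint supports, each with at most two entries, of modulus at most $L/\sqrt d$. Put*

$$H_{\rm free}=H_0\otimes1+\sum_aH_a\otimes(\ell_a+\ell_a^*),$$

*where the $\ell_a$ are the creation operators on the full Fock space, so that $\ell_a^*\ell_{a'}=\delta_{aa'}1$. Then, uniformly as $d\to\infty$ with $L$ fixed, with probability $1-o(1)$ all eigenvalues of $H$ lie within $o(1)$ of the spectrum of $H_{\rm free}$.*

Improving on [2, 13, 16], Liu, Wu and Li proved the following theorem.

**Theorem 1.1.** [14] *Let $A$ be an $H_+$-matrix, $A\Omega_1=M_{\Omega_1}-N_{\Omega_1}$ an $H$-splitting, and $V$ a positive diagonal matrix for which $(\langle M_{\Omega_1}\rangle-|N_{\Omega_1}|)V$ is strictly diagonally dominant. Then Method 1.1 converges from every initial vector if*

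$$\Omega_2e>D_A\Omega_1e-\tfrac12V^{-1}(\langle A\Omega_1\rangle+\langle M_{\Omega_1}\rangle-|N_{\Omega_1}|)Ve.$$

This condition limits how far $\Omega_2$ may fall below $D_A\Omega_1$. For the Jacobi splitting it reads

$$\Omega_2Ve>|N_{\Omega_1}|Ve. \tag{1.3}$$

Our aim is to show that, for typical signs and under Assumption 2.1 below, the dividing line is instead the existence of a positive diagonal $V$ with

$$2\,\Omega_2^2Ve>(N_{\Omega_1}\circ N_{\Omega_1})Ve. \tag{1.4}$$

We also determine the convergence factor.

The existing analyses of modulus-based methods are worst-case; see [10] on the choice of parameters and the review [12]. For entries of equal variance $\sigma^2/n$ and a unit diagonal, a transition at $\sigma=\sqrt2$ was predicted by non-rigorous mean-field arguments for the related Lotka–Volterra and threshold-linear dynamics [7, 11]. The rigorous existence and uniqueness results known to us for such problems use positive definiteness, which requires $\sigma\le1/\sqrt2$; see [9]. In the model below we reach $\sqrt2$, allow unequal moduli, and obtain convergence as $k\to\infty$ at fixed $n$.

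Several ideas in the proof have precedents. Averaging over sign changes comes from the probabilistic analysis of pivoting [15]. Lemma 2.5 is a leave-one-out argument, as in [4]. A mean-field phase followed by a local analysis was used for another problem in [8]. Lemmas 2.3 and 2.4 are versions of the spectral radius theorem of [1] that allow a diagonal term and vanishing variances.

## 2. Main result

Throughout, Method 1.1 uses the Jacobi splitting and $K\ge1$ is fixed.

**Assumption 2.1.**

1. The entries $a_{ii}>0$ and the moduli $|a_{ij}|\le Ka_{ii}/\sqrt n$, $i\ne j$, are nonrandom. The signs of the off-diagonal entries are independent and uniform.
2. The variables $q_i/a_{ii}$ are symmetric and independent of each other and of $A$. Their densities and fourth moments are bounded by $K$.
3. $\Omega_1,\Omega_2,x^{(0)}$ are nonrandom, with $K^{-1}D_A\Omega_1\le\Omega_2\le D_A\Omega_1$ and $\|\Omega_1x^{(0)}\|_\infty\le K$.

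The letters $C,c$ denote positive constants that depend only on $K$ and on parameters declared fixed. All estimates are uniform in the remaining data, and $n$ is large.

Put $\Omega=\Omega_2(D_A\Omega_1)^{-1}$, $B=I-D_A^{-1}A$ and

$$\Lambda=\operatorname{diag}(\alpha_i)=(I-\Omega)(I+\Omega)^{-1},\qquad G=(I+\Lambda)B,\qquad b=-(I+\Lambda)D_A^{-1}q.$$

Then $0\le\alpha_i\le\alpha:=\max_j\alpha_j\le1-1/K$. With $y^{(k)}=2\Omega_1x^{(k)}$ we have $z^{(k)}=y^{(k)}_+$, and (1.2) becomes

$$y^{(k+1)}=\Phi(y^{(k)}),\qquad \Phi(y)=Gy_+-\Lambda|y|+b. \tag{2.1}$$

For diagonal $P$ with $0\le P\le I$, let $J_P=GP+\Lambda(I-2P)$. A *pattern* is a diagonal matrix with entries $0$ and $1$. The pattern of $y$ has $P_{ii}=1$ exactly when $y_i>0$. On the closed orthant $O_P=\{y:(2P-I)y\ge0\}$ we have $\Phi(y)=J_Py+b$.

Write $S=(s_{ij})=G\circ G$. For $\lambda>\alpha$ define

$$Q_\lambda(S)=(\lambda I-\Lambda)^{-2}S,\qquad \mu(S)=\inf\{\lambda>\alpha:\rho(Q_\lambda(S))<1\},$$

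and use the same notation for other nonnegative matrices with entries at most $4K^2/n$. Since $\lambda^2\rho(Q_\lambda(S))$ is nonincreasing and $\mu(S)\le1+2K$, for fixed $\varepsilon>0$ we have

$$\rho(Q_\lambda(S))\le1-c\ \text{ if }\lambda\ge\mu(S)+\varepsilon,\qquad \rho(Q_\lambda(S))\ge1+c\ \text{ if }\alpha<\lambda\le\mu(S)-\varepsilon. \tag{2.2}$$

The convergence factor and the threshold parameter will be

$$\kappa=\mu(S/2),\qquad \tau=\rho(Q_1(S/2))^{1/2}=\Big(\tfrac12\rho\big(\Omega_2^{-2}(N_{\Omega_1}\circ N_{\Omega_1})\big)\Big)^{1/2}.$$

By the Perron–Frobenius theorem, $\tau<1$ if and only if (1.4) holds for some $V$.

We need seven lemmas. The first four concern spectra, the fifth controls any fixed number of steps, and the last two control all later steps.

**Lemma 2.1.** *Fix $L,\varepsilon>0$, and let $Q$ have entries in $[0,L/n]$.*

(i) *There is $v$ with $e\le v\le Ce$ and $Qv\le(\rho(Q)+\varepsilon)v$. Hence $\rho(Q)^k\le\|Q^ke\|_\infty\le C(\rho(Q)+\varepsilon)^k$ for all $k$.*

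(ii) *For a uniformly random pattern $P$, both $\rho(QP)-\rho(Q/2)$ and $\mu(SP)-\kappa$ tend to zero in probability.*

**Proof.** (i) Let $Q'=Q/(\rho(Q)+\varepsilon)$ and $v=(I-Q')^{-1}e\ge e$. Then

$$1+e^Tv/n=\det(I-Q'+ee^T/n)/\det(I-Q').$$

The rows in the numerator have squared norm at most $1+C/n$, so it is bounded by Hadamard's inequality. Since $\rho(Q')\le L/(L+\varepsilon)$, Schur's inequality gives

$$-\log\det(I-Q')=\sum_{k\ge1}\frac{\operatorname{tr}Q'^k}{k}\le\operatorname{tr}Q'+\frac{\|Q'\|_F^2}{1-\rho(Q')}\le C.$$

Thus $e^Tv\le Cn$, and $v=e+Q'v\le Ce$.

(ii) Let $v_j=(Q/2)^je$. For fixed $j$, Hoeffding's inequality gives $\|QPv_j-v_{j+1}\|_\infty\to0$ in probability. Hence $\|(QP)^ke-v_k\|_\infty\to0$ in probability for fixed $k$. Taking $k$ large in (i) gives the first claim. The second follows from it and (2.2). □

In the next three lemmas, $G$ is any matrix with zero diagonal, nonrandom moduli at most $2K/\sqrt n$ and independent uniform signs, and $S=G\circ G$. Hoeffding's inequality and a net of the sphere give

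$$\Pr(\|G\|>t)\le\exp(-cnt^2)\qquad(t\ge C). \tag{2.3}$$

The law of $G$ is invariant under $G\mapsto\Sigma G\Sigma$ for every diagonal sign matrix $\Sigma$.

**Lemma 2.2.** *Fix $k$ and $\eta>0$. Let $W=Z_1\cdots Z_k$, where $Z_l=GD_l+D_l'$ with nonrandom diagonal matrices of norm at most $2$. Let $f=\max u^TWv$, taken over a nonrandom compact set of pairs with $\|u\|,\|v\|\le1$.*

(i) *$\Pr(f>\mathbb Ef+\eta)\le\exp(-cn)$.*

(ii) *If $D_1'=0$, there is a constant $\delta>0$ such that, with probability at least $1-\exp(-cn)$, all principal submatrices of $W$ of order at most $\delta n$ have norm at most $\eta$.*

**Proof.** Suppose that every product of $l$ consecutive factors has norm at most $R\lambda^l$, for $0\le l\le k$. Reversing the sign of $g_{ij}$ adds to each factor a multiple of $e_ie_j^T$, with coefficient at most $\beta=8K/\sqrt n$ in modulus. Expand the new product $\widetilde W$ and group terms by the first and last positions $s\le t$ at which this matrix is used. We get

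$$|u^T(\widetilde W-W)v|\le\beta\Big(1+\frac{\beta R}\lambda\Big)^k\sum_{s\le t}\lambda^{t-s}|u^TZ_1\cdots Z_{s-1}e_i|\,|e_j^TZ_{t+1}\cdots Z_kv|. \tag{2.4}$$

Apply this to a maximizing pair and take the Euclidean norm over $(i,j)$. For every $k$, fixed or not,

$$\Gamma(f)\le\beta(1+\beta R/\lambda)^kk^2R^2\lambda^{k-1}. \tag{2.5}$$

Now take $R=1$ and $\lambda=2\|G\|+2$. By (2.3), $\|\Gamma(f)\|_{L^p}\le C/\sqrt n$ for $p\le n$. Lemma 1.1 with $p=cn$ and Markov's inequality give (i).

For (ii), sign invariance shows that $\mathbb EW$ is diagonal. Write $W=GD_1W'$. Then

$$\mathbb EW_{ii}=\tfrac12\sum_j(D_1)_{jj}\,\mathbb E\big[g_{ij}(W'_{ji}-\widetilde W'_{ji})\big],$$

where the tilde reverses $g_{ij}$. Use (2.4) with $u=e_j$, $v=e_i$, and sum its last factor over $j$ by the Cauchy–Schwarz inequality. This gives $\|\mathbb EW\|\le C/\sqrt n$. By (i), $\Pr(u^TWv>\eta/2)\le\exp(-cn)$ for each pair of unit vectors. For small $\delta$, a union bound over the $\binom n{\lfloor\delta n\rfloor}$ supports, with $1/4$-nets of size at most $9^{\delta n}$, proves (ii). □

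**Lemma 2.3.** *Fix $\varepsilon>0$. Let $T=D+G$, where $D$ is nonrandom and diagonal with $|D|\le\Lambda$. With probability at least $1-\exp(-cn)$,*

$$\|T^k\|\le C(\mu(S)+\varepsilon)^k\quad\text{for all }k\ge0.$$

**Proof.** Let $\lambda=\mu(S)+\varepsilon/2$, $|\zeta|\ge\lambda$ and $Y=(\zeta I-D)^{-1}G$. Write $Y=\sum_{i\ne j}\xi_{ij}c_{ij}e_ie_j^T$ with signs $\xi_{ij}$. The matrix $Q=(|c_{ij}|^2)$ is at most $Q_\lambda(S)$, so $\rho(Q)\le1-c$. Put

$$U=\sum c_{ij}e_ie_j^T\otimes\ell_{ij},\qquad U'=\sum c_{ij}e_ie_j^T\otimes\ell_{ij}^*.$$

Since $(e_ie_j^T)^2=0$ for $i\neq j$, we have $U'U=0$, and so $I-U-U'=(I-U')(I-U)$. Moreover,

$$U^*(\operatorname{diag}(v)\otimes1)U=\operatorname{diag}(Q^Tv)\otimes1,\qquad U'(\operatorname{diag}(v)\otimes1)U'^*=\operatorname{diag}(Qv)\otimes1.$$

Hence $\|U^k\|^2=\|(Q^T)^ke\|_\infty$ and $\|U'^k\|^2=\|Q^ke\|_\infty$. Both decay geometrically by Lemma 2.1, so $\|(I-U-U')^{-1}\|\le C$.

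Apply Lemma 1.2 to the Hermitian dilation of $I-Y$. It shows that w.h.p. the least singular value of $\zeta I-T$ is at least $c$. This singular value is $1$-Lipschitz in $\zeta$. By (2.3) and a finite net, w.h.p. $\|(\zeta I-T)^{-1}\|\le C$ for all $|\zeta|\ge\lambda$. Cauchy's formula and (2.3) then give $\mathbb E\|T^m\|\le C\lambda^m+o(1)$ for fixed $m$, with $C$ independent of $m$.

Choose $m$ with $2C\lambda^m\le(\mu(S)+\varepsilon)^m$. By Lemma 2.2, $\|T^m\|\le(\mu(S)+\varepsilon)^m$ with probability at least $1-\exp(-cn)$. Submultiplicativity and (2.3) finish the proof. □

**Lemma 2.4.** *Fix $\varepsilon>0$. If $\mu:=\mu(S)\ge\alpha+\varepsilon$, then w.h.p. $\rho(\Lambda+G)>\mu-\varepsilon$.*

**Proof.** Put $T=\Lambda+G$. We find $k$ of order $\log n$ for which $\operatorname{tr}T^k$ is large.

*Step 1: choice of $k$.* Take $m_0=\lceil C\log n\rceil$ with $(1-\varepsilon/\mu)^{m_0}\le n^{-2}$. The matrix $Q=Q_\mu(S)$ has Perron root $1$ and $\|Q\|_F\le C$. So only boundedly many of its eigenvalues exceed $1/2$ in modulus. By Dirichlet's approximation theorem, their $m$th powers all have positive real part for some multiple $m$ of $m_0$ with $m_0\le m\le Cm_0$. The other eigenvalues contribute at most $C2^{-m}$ to $\operatorname{tr}Q^m$. Thus $\operatorname{tr}Q^m\ge1/2$.

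Expand $(T^{k-1})_{ji}$ over walks from $j$ to $i$ along entries of $G$. A walk $j=i_1,\dots,i_m=i$ contributes $g_{i_1i_2}\cdots g_{i_{m-1}i_m}\chi_{k-m}$, where $\chi_l\ge0$ is the complete symmetric polynomial of degree $l$ in $\alpha_{i_1},\dots,\alpha_{i_m}$. Every product of signs has nonnegative expectation, so for $k\ge m$,

$$E_k:=\sum_{i,j}s_{ij}\,\mathbb E(T^{k-1})_{ji}^2\ \ge\sum_{i_1,\dots,i_m}s_{i_1i_2}\cdots s_{i_mi_1}\chi_{k-m}^2.$$

The numbers $\pi_k=\mu^{-k}\chi_{k-m}\prod_l(\mu-\alpha_{i_l})$, $k\ge m$, form the law of a sum of $m$ geometric variables with means at most $\mu/\varepsilon$. At least half of the mass lies in $k\le2m\mu/\varepsilon$, so $\sum\pi_k^2\ge c/m$ over this range. Over the same range, therefore, $\sum\mu^{-2k}E_k\ge(c/m)\operatorname{tr}Q^m$. Consequently there are $k\in[m_0,C\log n]$ and an index $i$ such that

$$u=T^{k-1}e_i,\quad f=\Big(n\sum_js_{ij}u_j^2\Big)^{1/2}\quad\text{satisfy}\quad\mathbb Ef^2\ge\frac{c\mu^{2k}}{\log^2n}.$$

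*Step 2: concentration.* Let $\lambda=\mu+\varepsilon_1$, with the constant $\varepsilon_1>0$ so small that $(\lambda/\mu)^k\le n^{0.01}$. Use (2.5) on the event of Lemma 2.3, and the trivial bound $n^{Ck}$ off it. This bounds the $L^{20}$ norms of $\Gamma(f)$ and $\Gamma(\pm u_j)$ by $Ck^2n^{-1/2}\lambda^k$. Also $\mathbb Eu_j=0$ for $j\ne i$, by sign invariance. By Lemma 1.1, w.h.p.

$$f\ge n^{-0.02}\lambda^k,\qquad\max_{j\ne i}|u_j|\le n^{-0.4}\lambda^k. \tag{2.6}$$

*Step 3: one row.* Write $T=T_0+e_ig^T$, where $g^T$ is row $i$ of $G$, and put $\gamma_l=g^TT_0^{l-1}e_i$. By Lemma 2.3 and Hoeffding's inequality, w.h.p. $\|T_0^l\|\le C\lambda^l$ and $|\gamma_l|\le n^{-0.45}\lambda^l$ for $1\le l\le k$. When we expand in $e_ig^T$, each use of this matrix produces one factor $\gamma_l$. Hence

$$\|u-T_0^{k-1}e_i\|\le n^{-0.4}\lambda^k,\qquad|\operatorname{tr}T^k-\operatorname{tr}T_0^k-k\gamma_k|\le n^{-0.8}\lambda^k. \tag{2.7}$$

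Given $T_0$, the variable $\gamma_k$ is a weighted sum of independent signs. By (2.6) and (2.7), w.h.p. its conditional standard deviation is at least $n^{-0.53}\lambda^k$ and its weights are at most $Cn^{-0.9}\lambda^k$.

If $\rho(T)\le\mu-\varepsilon$, then $|\operatorname{tr}T^k|\le\lambda^k/n$. Then (2.7) places $\gamma_k$ in an interval of length $Cn^{-0.8}\lambda^k$ determined by $T_0$. By the Berry–Esseen theorem this has probability $o(1)$. □

We now return to the iteration (2.1).

**Lemma 2.5.** *Fix $\varepsilon>0$ and let $\lambda=\kappa+\varepsilon$. There is $C$, independent of $k$ and $\eta$, such that for fixed $k\ge0$ and $\eta>0$, uniformly in $i$:*

(i) $\mathbb E(y_i^{(k+1)}-y_i^{(k)})^2\le C\lambda^{2k}+o(1)$;

(ii) $\Pr(|y_i^{(k)}|\le\eta)\le C\eta+C\eta^{-2}\lambda^{2k}+o(1)$;

(iii) *if $k\ge1$, then w.h.p. the pattern $P$ of $y^{(k)}$ satisfies $\mu(SP)\le\lambda$.*

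**Proof.** Put $h^t=Gz^{(t)}+b$, so that

$$y_i^{(t+1)}=h_i^t-\alpha_i|y_i^{(t)}|. \tag{2.8}$$

*Step 1: removing rows.* Let $F$ be an index set of fixed size. In this step constants may depend on $k$ and $|F|$. For $\xi=(\xi^0,\dots,\xi^k)\in(\mathbb R^F)^{k+1}$, run (2.8) outside $F$, with the coordinates of $z^{(t)}$ in $F$ replaced by $\xi^t$. Call the resulting vectors $z^t(\xi)$. As functions of $\xi$, they depend only on the rows of $(G,b)$ outside $F$. They are $C$-Lipschitz when those rows of $G$ form a matrix of bounded norm. The true iterates correspond to $\xi_*=(z_F^{(t)})_{t\le k}$.

Put $\hat z^t=z^t(0)$ and $\hat h_i^t=(G\hat z^t)_i+b_i$ for $i\in F$. By (2.3), $\mathbb E\|\hat z^t\|^2\le Cn$, so $\mathbb E(\hat h_i^t)^2\le C$.

Apply Hoeffding's inequality to the rows in $F$, on a $1/n$-net of the ball $\|\xi\|\le\exp(n^{1/4})$. The net has at most $\exp(Cn^{1/4})$ points. So, with probability at least $1-\exp(-c\sqrt n)$,

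$$|(G(z^t(\xi)-\hat z^t))_i|\le n^{-1/4}(1+\|\xi\|)\qquad(i\in F,\ t\le k)$$

throughout the ball. All of $\xi_*,z^{(t)},\hat z^t,h^t,\hat h_i^t$ are bounded by $n^C(1+\|b\|)$. Hence $\xi_*$ lies in the ball except with probability $\exp(-n^{1/4})$, and the fourth moment assumption makes the exceptional events negligible in $L^2$.

By (2.8), $\|\xi_*\|\le C(1+\max|h_i^t|)$, the maximum being over $i\in F$, $t\le k$. The last display then gives $\|\xi_*\|\le C(1+\max|\hat h_i^t|)$. We conclude that

$$\|h_i^t-\hat h_i^t\|_{L^2}=o(1),\qquad\mathbb E\|z^{(t)}-\hat z^t\|^2\le C. \tag{2.9}$$

Given the rows outside $F$, the sequences $(\hat h_i^t)_t$, $i\in F$, are independent and symmetric, and each $\hat h_i^t$ has density at most $K$.

*Step 2: the factor $1/2$.* Take $F=\{i\}$. Let $p^t$ and $\tilde p^t$ solve (2.8) from $y_i^{(0)}$, with $h_i$ replaced by $\hat h_i$ and $-\hat h_i$ respectively. Both $|p^{t+1}-p^t|$ and $|\tilde p^{t+1}-\tilde p^t|$ are at most $U^t$, where

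$$U^0=|\hat h_i^0|+2|y_i^{(0)}|,\qquad U^t=\alpha_iU^{t-1}+|\hat h_i^t-\hat h_i^{t-1}|.$$

Since $\alpha_i\ge0$, we have $p^t+\tilde p^t\le0$ for $t\ge1$. So at each point of the segment from $(p^t,\tilde p^t)$ to $(p^{t+1},\tilde p^{t+1})$, at most one coordinate is positive. Integration along the segment gives

$$|p_+^{t+1}-p_+^t|+|\tilde p_+^{t+1}-\tilde p_+^t|\le U^t\qquad(t\ge1).$$

The two terms have the same law. With $u_i^t=\|U^t\|_{L^2}$, it follows from (2.9) that

$$\mathbb E(z_i^{(t+1)}-z_i^{(t)})^2\le\tfrac12(u_i^t)^2+o(1)\qquad(t\ge1).$$

Also $\mathbb E(\hat h_i^t-\hat h_i^{t-1})^2=\sum_js_{ij}\mathbb E(\hat z_j^t-\hat z_j^{t-1})^2$. By (2.9) and $s_{ij}\le C/n$, the hats on the right can be removed at a cost of $o(1)$. Thus

$$u_i^t\le\alpha_iu_i^{t-1}+\Big(\tfrac12\sum_js_{ij}(u_j^{t-1})^2\Big)^{1/2}+o(1)\qquad(t\ge2).$$

By (2.2) and Lemma 2.1, there is $v$ with $e\le v\le Ce$ and $\frac12Sv\le(\lambda I-\Lambda)^2v$. Since $u_i^0,u_i^1\le C$, induction gives $u_i^t\le C\lambda^t\sqrt{v_i}+o(1)$, with $C$ independent of $t$. This proves (i).

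*Step 3.* By (2.8), $|h_i^k|\le2|y_i^{(k)}|+|y_i^{(k+1)}-y_i^{(k)}|$. So (ii) follows from (i), (2.9) and the density bound.

Since $y_i^{(k)}\le h_i^{k-1}$, Step 1 gives $\mathbb E\prod_{i\in F}P_{ii}\le2^{-|F|}+o(1)$. Let $Q=Q_\lambda(S)$ and fix $l$. In the expansion of $e^T(QP)^le$, terms with repeated indices contribute $O(1)$. Hence

$$n^{-1}\mathbb E\,e^T(QP)^le\le n^{-1}e^T(Q/2)^le+o(1)\le C(1-c)^l+o(1).$$

If $\mu(SP)>\lambda$, then $\rho(QP)\ge1$, and so $1\le\|(QP)^{l+1}e\|_\infty\le Cn^{-1}e^T(QP)^le$. As $l$ is arbitrary, Markov's inequality proves (iii). □

For the next two lemmas, fix $\varepsilon>0$, assume $\kappa+4\varepsilon\le1$, and put $\nu=\kappa+3\varepsilon$. Call a pattern $P$ *admissible* if $\mu(SP)\le\kappa+\varepsilon$. This property is nonrandom.

**Lemma 2.6.** *There are positive constants $m,\delta_0,c_0,C_0$ such that each admissible $P$ has the following property with probability at least $1-\exp(-c_0n)$:*

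$$\|G\|\le C_0\quad\text{and}\quad\|J_{P_{m-1}}\cdots J_{P_0}\|\le\nu^m \tag{2.10}$$

*for all diagonal matrices $0\le P_t\le I$, each differing from $P$ in at most $\delta_0n$ entries.*

**Proof.** Let $J=J_P$ and $\lambda=\kappa+2\varepsilon$. By (2.3) and Lemma 2.3 applied to $GP$, we may assume $\|G\|\le C_0$ and $\|J^t\|\le C\lambda^t$ for all $t$.

Let $\Pi$ project onto the at most $m\delta_0n$ coordinates where some $E_t=P_t-P$ is nonzero. Given $m$ and $\eta$, Lemma 2.2(ii) lets us choose $\delta_0$ so that, outside an event of probability $\exp(-cn)$, all such $\Pi$ satisfy

$$\|\Pi G\Pi\|\le\eta,\qquad\|\Pi GPJ^s(G-2\Lambda)\Pi\|\le\eta\quad(0\le s<m).$$

Let $\|u_0\|=1$ and $u_{t+1}=J_{P_t}u_t$. Then

$$u_t=J^tu_0+\sum_{s<t}J^{t-1-s}(G-2\Lambda)\Pi E_su_s, \tag{2.11}$$

$$\Pi u_{t+1}=\Lambda(I-2P_t)\Pi u_t+\Pi G\Pi E_tu_t+\Pi GPu_t.$$

Substituting (2.11) into the last term gives $\|\Pi u_{t+1}\|\le\lambda\|\Pi u_t\|+C\lambda^t+C_m\eta$, where only $C_m$ depends on $m$. Hence $\|\Pi u_t\|\le C(t+1)\lambda^t+C_m\eta$. By (2.11), $\|u_m\|\le Cm^2\lambda^m+C_m\eta$. This is at most $\nu^m$ if we choose first $m$ large and then $\eta$ small. □

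Call $P$ *stable* if it has the property in Lemma 2.6. The pattern reached by the iteration depends on $G$, so that lemma does not apply to it directly. The next lemma deals with this dependence.

**Lemma 2.7.** *There is a constant $0<\delta\le\delta_0/4$ with the following property. For each fixed $\eta>0$ and each sufficiently small fixed $\theta>0$, w.h.p. every $y$ that has an admissible pattern and satisfies*

$$\|y\|\le n,\qquad\#\{i:|y_i|\le\eta\}\le\delta n,\qquad\|\Phi(y)-y\|\le\theta\sqrt n \tag{2.12}$$

*has a stable pattern.*

**Proof.** Choose $\delta$ so that $\sum_{j\le2\delta n}\binom nj\le\exp(c_0n/3)$. Fix an admissible $P$, and put $Z=I-J_P$ and $d=\lceil\sqrt n\rceil$.

*Step 1: few small singular values.* Let $f=\min\|ZU\|_F^2$ over $n\times d$ matrices with orthonormal columns. This is the sum of the $d$ smallest squared singular values, so $f\le(d/n)\|Z\|_F^2\le Cd$. By Lemma 2.3, w.h.p. $\|Z^{-1}\|\le C$. Hence $\mathbb Ef\ge2s_0^2d$ for a constant $s_0>0$.

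For a minimizing $U$, reversing $g_{ij}$ increases $f$ by at most

$$Cn^{-1/2}|(ZUU^T)_{ij}|+Cn^{-1}(UU^T)_{jj}.$$

Thus $\Gamma(-f)^2\le C(f+d)/n\le Cd/n$. Lemma 1.1 with $p=cdn$ gives $\Pr(f\le s_0^2d)\le4^{-n}$. Outside this event, fewer than $d$ singular values are at most $s_0$.

*Step 2: few orthants.* Let $\mathcal Y$ consist of the vectors that satisfy the first two conditions in (2.12) and $\|Zy-b\|\le\theta\sqrt n$. Let $\mathcal N$ be the number of closed orthants meeting $\mathcal Y$. If $\bar y$ satisfies the second condition in (2.12), then

$$\|y-\bar y\|\le\eta\sqrt{\delta n}\quad\Longrightarrow\quad y_i\bar y_i>0\text{ for all but at most }2\delta n\text{ indices}. \tag{2.13}$$

Suppose $f>s_0^2d$, and let $E$ be the span of the right singular vectors with singular values at most $s_0$. The components in $E^\perp$ of two points of $\mathcal Y$ differ by at most $2\theta\sqrt n/s_0$. The components in $E$ are covered by $(3n)^d$ unit balls. So for $\theta\le s_0\eta\sqrt\delta/4$, the set $\mathcal Y$ splits into at most $(3n)^d$ parts of diameter at most $\eta\sqrt{\delta n}$. By (2.13), $\mathcal N\le\exp(c_0n/2)$.

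*Step 3: averaging over signs.* The map $(G,b)\mapsto(\Sigma G\Sigma,\Sigma b)$ preserves the law of the data and the stability of $P$. It sends $\mathcal Y$ to $\Sigma\mathcal Y$. Averaging over all $2^n$ matrices $\Sigma$ gives

$$\Pr(P\text{ is not stable},\ \mathcal Y\cap O_P\ne\emptyset)=2^{-n}\,\mathbb E\big[\mathcal N\,\mathbf 1_{P\text{ not stable}}\big]\le2^{-n}\big(\exp(-c_0n/2)+2^{-n}\big).$$

Every $y$ with pattern $P$ that satisfies (2.12) lies in $\mathcal Y\cap O_P$. Summing over the admissible patterns proves the lemma. □

Call $\Omega_2$ *generic* if $J_P$ is nonsingular for all patterns and all signs of the entries. This excludes only a null set of $\Omega_2$. Indeed,

$$\det((I+\Omega)J_P)=\det\big(2BP+(I-\Omega)(I-2P)\big)$$

is a nonzero polynomial in the entries of $\Omega$.

We can now state the main result.

**Theorem 2.1.** *Let Method 1.1 use the Jacobi splitting, let Assumption 2.1 hold, and fix $\varepsilon_0>0$.*

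(a) *If $\tau\le1-\varepsilon_0$, then $\kappa\le1-c$, and w.h.p. LCP$(q,A)$ has exactly one solution $z^*$ and $z^{(k)}\to z^*$. More precisely, for every $\gamma>0$ there is $C=C(K,\varepsilon_0,\gamma)$ such that, for large $n$ and with probability at least $1-\gamma$, the solution exists, is unique and satisfies*

$$\|z^{(k)}-z^*\|\le C\sqrt n\,(\kappa+\gamma)^k\quad\text{for all }k\ge0. \tag{2.14}$$

(b) *If $\kappa\ge\alpha+\varepsilon_0$, then w.h.p. the Jacobian of the iteration has spectral radius $\kappa+o(1)$ at every solution.*

(c) *If $\tau\ge1+\varepsilon_0$, then w.h.p. every solution is an unstable fixed point. If in addition $\Omega_2$ is generic, then w.h.p. the initial vectors from which the method converges form a Lebesgue null set.*

**Proof.** The vector $b$ has a density and is independent of $G$. So, almost surely, each system $(I-J_P)y=b$ has either no solution or a single solution with no zero coordinate. In particular, $\Phi$ is affine near each of its finitely many fixed points.

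Under $(G,b)\mapsto(\Sigma G\Sigma,\Sigma b)$ such a solution becomes $\Sigma y$, which lies in $O_P$ for exactly one $\Sigma$. Hence, for any events $\mathcal B_P$ invariant under these maps,

$$\mathbb E\,\#\{P:\ O_P\text{ contains a fixed point and }\mathcal B_P\text{ occurs}\}\le2^{-n}\sum_P\Pr(\mathcal B_P). \tag{2.15}$$

The matrices $J_P$ and $\Lambda-GP$ are block triangular, with diagonal blocks that agree up to sign. So they have the same spectral radius. If $\kappa\ge\alpha+\varepsilon_0$ and $P$ is an independent uniform pattern, Lemmas 2.1(ii), 2.3 and 2.4 give $\rho(J_P)-\kappa\to0$ in probability. Now (2.15), with $\mathcal B_P=\{|\rho(J_P)-\kappa|>\varepsilon\}$ and arbitrary fixed $\varepsilon$, proves (b).

The ratios $(\lambda-\alpha_i)/(1-\alpha_i)$ differ from $1$ by at most $K|\lambda-1|$. Therefore $\tau\le1-\varepsilon_0$ implies $\kappa\le1-c$, and $\tau\ge1+\varepsilon_0$ implies $\kappa\ge1+c$. We treat these two cases in turn.

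**Case (I): $\tau\le1-\varepsilon_0$.** Fix $\varepsilon\le\gamma/3$ with $\kappa+4\varepsilon\le1$, and take $\delta$ from Lemma 2.7. Choose first $\eta$ small, then $\theta$ small, and then $k_0$ large. By Lemmas 2.5 and 2.7 and Markov's inequality, the following hold together with probability at least $1-\gamma/2$:

- $\sum_{t<k_0}\|y^{(t+1)}-y^{(t)}\|\le C\sqrt n$;
- $\bar y=y^{(k_0)}$ satisfies (2.12);
- the pattern $P$ of $\bar y$ is stable.

Put $u_t=y^{(k_0+t+1)}-y^{(k_0+t)}$. Then $u_{t+1}=J_{P_t}u_t$, where $P_t$ holds the difference quotients of $s\mapsto s_+$ between these two iterates. If both iterates are within $\eta\sqrt{\delta n}$ of $\bar y$, then by (2.13) $P_t$ differs from $P$ in at most $4\delta n\le\delta_0n$ entries. As long as this is so, (2.10) gives

$$\|u_t\|\le C_1\nu^t\theta\sqrt n,$$

with $C_1$ independent of $\theta$. We may require $C_1\theta/\varepsilon\le\eta\sqrt\delta$ when choosing $\theta$. Since $1-\nu\ge\varepsilon$, induction shows that the iterates never leave this ball. They converge to a fixed point, and (2.14) follows.

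Let $\mathcal N_*$ be the number of solutions. By (2.15), $\mathbb E\mathcal N_*\le1$. Hence

$$\Pr(\mathcal N_*\ge2)\le\mathbb E\mathcal N_*-\Pr(\mathcal N_*\ge1)\le\gamma/2.$$

This proves (a).

**Case (II): $\tau\ge1+\varepsilon_0$.** Here $\kappa\ge\alpha+1/K$. By (b), w.h.p. $\rho(J_P)>1$ at every fixed point, so all fixed points are unstable.

If $z^{(k)}$ converges, then so does $y^{(k)}$, by (2.8) and $\alpha<1$. Its limit $y^*$ is a fixed point, say with pattern $P$. For large $k$, the difference $y^{(k)}-y^*$ must then lie in the proper subspace $\{u:J_P^tu\to0\}$. For generic $\Omega_2$, all affine pieces of $\Phi$ are nonsingular, so preimages of null sets are null. The initial vectors in question thus lie in a countable union of null sets. This proves (c). □

Let us compare (1.4) with (1.3). If all $a_{ij}\ge0$ and $z^*>0$, the Jacobian of $\Phi$ at the solution is $-(\Lambda+|G|)$. Its spectral radius is less than one exactly when (1.3) holds for some $V$, that is, when $\rho(\Omega_2^{-1}|N_{\Omega_1}|)<1$. So (1.3) is the right condition for the worst signs. On the other hand, the entries of $\Omega^{-1}|B|$ are at most $K^2/\sqrt n$, which gives

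$$\rho(\Omega_2^{-1}|N_{\Omega_1}|)\ge2K^{-2}\tau^2\sqrt n.$$

Whenever $\tau$ is of order one, (1.3) therefore fails by a factor of order $\sqrt n$.

For a scalar parameter the formulas are explicit.

**Corollary 2.1.** *In the setting of Theorem 2.1, let $r=(\rho(B\circ B)/2)^{1/2}$ and $\Omega_2=\omega D_A\Omega_1$, with $1/K\le\omega\le1$. Then*

$$\tau=\frac r\omega,\qquad\kappa=\frac{1-\omega+2r}{1+\omega}.$$

*Conclusion* (a) *holds if $\omega\ge r+\varepsilon_0$, and conclusion* (c) *holds if $\omega\le r-\varepsilon_0$. Among all parameter matrices allowed by Assumption 2.1, scalar or not, $\Omega_2=D_A\Omega_1$ gives the least value of $\kappa$, namely $r$.*

**Proof.** For a scalar parameter, $\rho(Q_\lambda(S/2))=(1+\alpha)^2r^2/(\lambda-\alpha)^2$, which gives both formulas. The last claim holds because $(1+\alpha_i)/(\lambda-\alpha_i)$ increases with $\alpha_i$. □

Theorem 2.1(a) concerns a prescribed initial vector, such as $x^{(0)}=0$, and does not assert convergence from all initial vectors at once. We have not treated other splittings, parameters above $D_A\Omega_1$, or sparse matrices with off-diagonal entries of order one.

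We close with two examples. Both have $D_A=\Omega_1=I$, $\Omega_2=\omega I$ with fixed $0<\omega\le1$, $x^{(0)}=0$ and a standard normal $q$.

**Example 2.1.** Let $a_{ij}=\pm\sigma/\sqrt{n-1}$ for $i\ne j$. Theorem 1.1 requires $\omega>\sigma\sqrt{n-1}$, while Corollary 2.1 gives the threshold $\omega=\sigma/\sqrt2$. Table 1 lists the resulting limits on $\sigma$. Its second row is the classical edge of a Wigner matrix, and its third follows from Lemmas 2.3 and 2.4 with $\Lambda=0$.

**Table 1.** Thresholds for $\sigma$ in Example 2.1; the last three hold w.h.p.

| Property | Threshold |
|---|---|
| $A$ is an $H_+$-matrix | $1/\sqrt{n-1}$ |
| $A+A^T$ is positive definite | $1/\sqrt2$ |
| The Jacobi matrix for $Az=-q$ has spectral radius below one | $1$ |
| Method 1.1 with $\omega=1$ converges to a stable solution | $\sqrt2$ |

For $1<\sigma<\sqrt2$, the method thus w.h.p. solves the complementarity problem although the Jacobi method for the linear system is divergent.

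**Example 2.2.** Let $a_{ij}^2=s_1/n$ for $i>j$ and $a_{ij}^2=s_2/n$ for $i<j$, where $s_1>s_2>0$. With $t=(s_1/s_2)^{1/n}$, the vector $(t,t^2,\dots,t^n)^T$ is a positive eigenvector of $B\circ B$, and

$$2r^2=\frac{s_1-s_2t}{n(t-1)}\longrightarrow\frac{s_1-s_2}{\log(s_1/s_2)}.$$

For $s_1=8$ and $s_2=1/16$, the limit of $r$ is about $0.904$. So w.h.p. the method with $\omega=1$ converges, with this factor. The choice $V=I$ fails in (1.4), because the row sums of $B\circ B$ come close to $8$, while $V=\operatorname{diag}(t^i)$ succeeds.
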